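\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Choquet-regularized mean--variance portfolio selection by completing a square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the theorem of Guo, Han and Wang that solves the continuous-time exploratory mean--variance (EMV) problem with a Choquet regularizer. When a control is represented by its quantile function, its cost equals a constant plus an integrated square in $L^2(0,1)$. The constant is the value function, and the square vanishes exactly at the optimal control. The argument needs neither the Hamilton--Jacobi--Bellman equation nor the maximization of the regularizer under moment constraints. It also yields uniqueness and the exact loss of every admissible control. Finally, we solve the problem with a logarithmic Choquet regularizer by the same identity.
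\end{abstract}

\section{INTRODUCTION}

In reinforcement learning (RL), an agent explores by drawing actions at random, and a regularizer in the objective rewards this randomness. \citet{WZZ20} formulated the resulting control problem in continuous time, with differential entropy as the regularizer, and found Gaussian optimal policies in the linear--quadratic (LQ) case. \citet{WZ20} carried the formulation over to the portfolio problem of \citet{ZL00}, obtaining the exploratory mean--variance (EMV) problem.

\citet{HWZ23} proposed Choquet regularizers in place of entropy. These are indexed by a concave function $h$, which determines the shape of the optimal distribution in the LQ case. \citet{GHW23} solved the EMV problem for this class. Their main result, Theorem 3.3, gives the value function, the optimal control, the optimal wealth process and the Lagrange multiplier in closed form. Their Theorem 4.1 does the same for the logarithm of a Choquet regularizer.

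The proof in \citet{GHW23}, which is the only one we know of, has several stages. Dynamic programming leads to a Hamilton--Jacobi--Bellman (HJB) equation containing a minimization over distributions. This is split into an inner problem with prescribed mean and variance, settled by Theorem 3.1 of \citet{LCLW20}, and an outer problem over the two moments. The resulting nonlinear partial differential equation is then solved. For optimality and admissibility, the reader is referred to the verification argument of \citet{WZZ20}.

This paper replaces these stages by one identity. The mean and the regularizer are linear in the quantile function of the control, and the second moment is its squared $L^2$ norm. Hence the problem is an LQ problem with controls in $L^2(0,1)$. We apply It\^o's formula once, as a verification argument would, and complete a square. No optimization problem is left to solve, and no candidate value function has to be found or checked. The identity also shows that the optimal control is unique, and one use of $\log y\le y-1$ extends it to the logarithmic regularizer.

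The ingredients are known. Completion of squares is the classical method of stochastic LQ control and of mean--variance selection without exploration; see \citet{CLZ98}, \citet{ZL00} and \citet{LZ02}. The quantile representation of a Choquet integral appears in \citet{WWW20} and is used by \citet{HWZ23} and \citet{GHW23}; we include a proof. The closest static antecedent of our square is the representation of the variance as $\sup_h\{\Phi_h-\|h'\|_2^2/4\}$ in Example 2.2 of \citet{LCLW20}, recalled in \citet{HWZ23}. The $L^2$ geometry of quantile functions also underlies the robust risk bounds of \citet{BPV24}. Our contribution is to apply these ideas to the dynamic cost directly, without separating the moments of a control from its shape.

Section \ref{sec:2} sets up the problem in terms of quantile functions. Section \ref{sec:3} proves the main theorem, Section \ref{sec:4} treats the logarithmic regularizer, and Section \ref{sec:5} contains closing comments.

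\section{FORMULATION OF PROBLEM}\label{sec:2}

\subsection{Choquet regularizers}

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(0,1)$, and regard real numbers as constant functions. The quantile function of a probability measure $\Pi$ on $\R$ is
\[
Q_\Pi(p)=\inf\{a\in\R:\Pi((-\infty,a])\ge p\},\qquad 0<p<1.
\]
It is nondecreasing and left-continuous, and its law under Lebesgue measure is $\Pi$. Conversely, every nondecreasing left-continuous real function on $(0,1)$ is the quantile function of its law. Let $\mathcal M^2$ be the set of probability measures with finite second moment. For $\Pi\in\mathcal M^2$, the mean is $\langle Q_\Pi,1\rangle$ and the second moment is $\|Q_\Pi\|_2^2$.

Let $h:[0,1]\to\R$ be concave with $h(0)=h(1)=0$. Then $h\ge0$, and the associated Choquet regularizer is
\[
\Phi_h(\Pi)=\int_\R h\bigl(\Pi([a,\infty))\bigr)\dd a .
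\]
We assume that $h$ is continuous and that its right derivative satisfies $\|h'\|_2<\infty$. Remark \ref{rem:infinite} shows that the optimal value is $-\infty$ in every other case. Put
\[
g(p)=h'(1-p),\qquad 0<p<1.
\]
By concavity, $g$ is nondecreasing and left-continuous. A continuous concave function on $[0,1]$ is absolutely continuous, so
\begin{equation}\label{eq:g}
\int_{1-r}^1g(p)\dd p=h(r)\quad(0\le r\le1),\qquad
\langle g,1\rangle=0,\qquad \|g\|_2=\|h'\|_2 .
\end{equation}

\begin{lemma}[Quantile representation]\label{lem:linear}
For $\Pi\in\mathcal M^2$, we have $\Phi_h(\Pi)=\langle Q_\Pi,g\rangle$.
\end{lemma}

\begin{proof}
The set $\{p:Q_\Pi(p)\ge a\}$ is a final segment of $(0,1)$ of length $\Pi([a,\infty))$. Thus \eqref{eq:g} gives
\[
h\bigl(\Pi([a,\infty))\bigr)=\int_0^1\bigl(\ind_{\{a\le Q_\Pi(p)\}}-\ind_{\{a\le0\}}\bigr)g(p)\dd p .
\]
The integral of the bracket over $a\in\R$ is $Q_\Pi(p)$, and that of its absolute value is $|Q_\Pi(p)|$. Since $Q_\Pi g$ is integrable, Fubini's theorem gives the claim.
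\end{proof}

\subsection{Continuous-time EMV problem}

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. Fix a horizon $T>0$, a volatility $\sigma>0$, a Sharpe ratio $\rho\in\R$, an exploration weight $\lambda>0$, an initial wealth $x_0$ and a target mean $z$.

For $(t,x)\in[0,T]\times\R$, let $\mathcal A(t,x)$ consist of the processes $\Pi=\{\Pi_s\}_{t\le s\le T}$ of probability measures on $\R$ such that $\Pi_s(A)$ is progressively measurable for each Borel set $A$ and
\begin{equation}\label{eq:adm}
\E\int_t^T\|Q_s\|_2^2\dd s<\infty,\qquad\text{where } Q_s=Q_{\Pi_s}.
\end{equation}
Here $Q_s(p)$ is jointly measurable, because $Q_s(p)\le a$ if and only if $p\le\Pi_s((-\infty,a])$. We identify controls that agree for almost every $(s,\omega)$. In quantile notation, the exploratory discounted wealth process is
\begin{equation}\label{eq:wealth}
\mathrm dX^\Pi_s=\rho\sigma\langle Q_s,1\rangle\dd s+\sigma\|Q_s\|_2\dd W_s,\qquad X^\Pi_t=x .
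\end{equation}
For $w\in\R$, the cost of $\Pi$ and the value function are
\begin{align}
V^\Pi(t,x;w)&=\E\Bigl[(X_T^\Pi-w)^2-\lambda\int_t^T\Phi_h(\Pi_s)\dd s\Bigr]-(w-z)^2,\label{eq:cost}\\
V(t,x;w)&=\inf_{\Pi\in\mathcal A(t,x)}V^\Pi(t,x;w).\label{eq:value}
\end{align}
The Lagrange multiplier is the number $w$ for which the optimal wealth started at $(0,x_0)$ has terminal mean $z$.

By \eqref{eq:adm} and the Cauchy--Schwarz and Doob inequalities, $\E\sup_s|X_s^\Pi|^2<\infty$. By Lemma \ref{lem:linear}, $0\le\Phi_h(\Pi_s)\le\|h'\|_2\|Q_s\|_2$. Both terms in \eqref{eq:cost} are therefore integrable. So the finite-cost condition in \citet{GHW23} holds automatically, and $\mathcal A(t,x)$ is their admissible class.

Besides It\^o's formula, we use two textbook facts; see Sections 3.3 and 5.2 of \citet{KS91}.
\begin{itemize}
\item[(F1)] A continuous local martingale that starts at zero is a martingale if the square root of its total quadratic variation is integrable.
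\item[(F2)] On a compact time interval, a stochastic differential equation with deterministic initial value and continuous coefficients, Lipschitz in the state uniformly in time, has a pathwise unique strong solution $X$, and $\E\sup_s|X_s|^2<\infty$.
\end{itemize}

\section{SOLVING EMV PROBLEM}\label{sec:3}

Fix $t$, $x$ and $w$, and put $k_s=e^{-\rho^2(T-s)}$. For a continuous function $c:[t,T]\to[0,\infty)$, to be chosen later, and for $\Pi\in\mathcal A(t,x)$, define
\[
D_c(\Pi)=\E\int_t^T\sigma^2k_s\Bigl\|Q_s+\frac\rho\sigma(X^\Pi_s-w)-c_sg\Bigr\|_2^2\dd s\ \ge\ 0 .
\]
We begin with the identity on which everything rests.

\begin{proposition}\label{prop:square}
Every $\Pi\in\mathcal A(t,x)$ satisfies
\begin{equation}\label{eq:key}
\E(X_T^\Pi-w)^2=k_t(x-w)^2+D_c(\Pi)
+\E\int_t^T\sigma^2k_s\bigl(2c_s\Phi_h(\Pi_s)-c_s^2\|h'\|_2^2\bigr)\dd s .
\end{equation}
\end{proposition}

\begin{proof}
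Let $Y_s=X_s^\Pi-w$ and $f_s=Q_s+\rho Y_s/\sigma$. By It\^o's formula, the drift of $k_sY_s^2$ is
\[
k_s\bigl(\rho^2Y_s^2+2\rho\sigma Y_s\langle Q_s,1\rangle+\sigma^2\|Q_s\|_2^2\bigr)=\sigma^2k_s\|f_s\|_2^2 .
\]
Its local martingale part, $\int 2\sigma k_sY_s\|Q_s\|_2\dd W_s$, has mean zero by (F1), since $\sup_s|Y_s|$ and $(\int_t^T\|Q_s\|_2^2\dd s)^{1/2}$ are square integrable and so have an integrable product. Hence
\[
\E Y_T^2=k_t(x-w)^2+\E\int_t^T\sigma^2k_s\|f_s\|_2^2\dd s .
\]
By Lemma \ref{lem:linear} and $\langle g,1\rangle=0$, we have $\langle f_s,g\rangle=\Phi_h(\Pi_s)$. It remains to substitute
\[
\|f_s\|_2^2=\|f_s-c_sg\|_2^2+2c_s\Phi_h(\Pi_s)-c_s^2\|h'\|_2^2 .\qedhere
\]
\end{proof}

Next we check that the square can be made to vanish.

\begin{proposition}\label{prop:zero}
Exactly one control $\Pi^c\in\mathcal A(t,x)$ has $D_c(\Pi^c)=0$. Its quantile function is
\begin{equation}\label{eq:feedback}
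Q_s=-\frac\rho\sigma(X_s-w)+c_sg ,
\end{equation}
where its wealth process $X$ is the unique strong solution of
\begin{equation}\label{eq:closed}
\mathrm dX_s=-\rho^2(X_s-w)\dd s+\sqrt{\rho^2(X_s-w)^2+\sigma^2c_s^2\|h'\|_2^2}\dd W_s,\qquad X_t=x .
\end{equation}
The mean of $\Pi^c_s$ is $-\rho(X_s-w)/\sigma$, its variance is $c_s^2\|h'\|_2^2$, and $\E X_T=w+k_t(x-w)$.
\end{proposition}

\begin{proof}
Since $c_s\ge0$, the right side of \eqref{eq:feedback} is nondecreasing and left-continuous in $p$, so it is a quantile function. By \eqref{eq:g}, its law has the stated mean and variance. Thus substituting \eqref{eq:feedback} into \eqref{eq:wealth} gives \eqref{eq:closed}.

The coefficients of \eqref{eq:closed} are continuous, and they are Lipschitz in the state with constants $\rho^2$ and $|\rho|$. Let $X$ be the solution given by (F2), and define $\Pi^c$ by \eqref{eq:feedback}. This control is a Borel function of $(s,X_s)$, and it satisfies \eqref{eq:adm} because $\E\sup_s|X_s|^2<\infty$. So it is admissible, its wealth is $X$, and $D_c(\Pi^c)=0$. Conversely, if $D_c(\Pi)=0$, then \eqref{eq:feedback} holds almost everywhere with $X^\Pi$ in place of $X$. Then $X^\Pi$ solves \eqref{eq:closed}, whence $X^\Pi=X$ and $\Pi=\Pi^c$.

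Taking expectations in \eqref{eq:closed} shows that $m(s)=\E X_s-w$ solves $m'=-\rho^2m$. Hence $m(T)=k_t(x-w)$.
\end{proof}

The terms containing $\Phi_h$ in \eqref{eq:cost} and \eqref{eq:key} cancel when $2\sigma^2k_sc_s=\lambda$. This choice gives Theorem 3.3 of \citet{GHW23}, together with uniqueness. If $\rho=0$, read $(e^{\rho^2(T-t)}-1)/\rho^2$ as $T-t$.

\begin{theorem}\label{thm:main}
For all $(t,x)\in[0,T]\times\R$ and $w\in\R$,
\begin{equation}\label{eq:V}
V(t,x;w)=(x-w)^2e^{-\rho^2(T-t)}-\frac{\lambda^2\|h'\|_2^2}{4\rho^2\sigma^2}\bigl(e^{\rho^2(T-t)}-1\bigr)-(w-z)^2 .
\end{equation}
The infimum in \eqref{eq:value} is attained by a unique control $\Pi^*$, given by
\[
Q_{\Pi^*_s}(p)=-\frac\rho\sigma(X_s^*-w)+\frac{\lambda h'(1-p)}{2\sigma^2}e^{\rho^2(T-s)} .
\]
The distribution $\Pi^*_s$ has mean $-\frac\rho\sigma(X^*_s-w)$ and variance $\frac{\lambda^2\|h'\|_2^2}{4\sigma^4}e^{2\rho^2(T-s)}$. The optimal wealth $X^*$ is the unique strong solution, with $X^*_t=x$, of
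\[
\mathrm dX^*_s=-\rho^2(X^*_s-w)\dd s+\sqrt{\rho^2(X^*_s-w)^2+\frac{\lambda^2\|h'\|_2^2}{4\sigma^2}e^{2\rho^2(T-s)}}\dd W_s .
\]
For $(t,x)=(0,x_0)$ and $\rho\ne0$, the constraint $\E X_T^*=z$ holds if and only if
\begin{equation}\label{eq:w}
w=\frac{ze^{\rho^2T}-x_0}{e^{\rho^2T}-1}.
\end{equation}
\end{theorem}

\begin{proof}
Take $c_s=\lambda/(2\sigma^2k_s)$. By \eqref{eq:key}, every admissible $\Pi$ satisfies
\begin{equation}\label{eq:gap}
V^\Pi(t,x;w)=k_t(x-w)^2-\frac{\lambda^2\|h'\|_2^2}{4\sigma^2}\int_t^T\frac{\mathrm ds}{k_s}-(w-z)^2+D_c(\Pi).
\end{equation}
The first three terms form the right side of \eqref{eq:V}. The last is nonnegative, and by Proposition \ref{prop:zero} it vanishes exactly at $\Pi^*=\Pi^c$. That proposition also gives the quantile function, the moments and the wealth equation. Finally, $\E X_T^*=z$ reads $w+e^{-\rho^2T}(x_0-w)=z$, which is \eqref{eq:w}.
\end{proof}

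If $\E X_T^\Pi=z$, then $\E(X_T^\Pi-w)^2-(w-z)^2=\operatorname{Var}X_T^\Pi$. Hence, with $w$ as in \eqref{eq:w}, $\Pi^*$ is also the unique minimizer of $\operatorname{Var}X_T^\Pi-\lambda\E\int_0^T\Phi_h(\Pi_s)\dd s$ under the mean constraint. If $\rho=0$, every control has terminal mean $x_0$, and there is no multiplier to determine.

The proof gives more than optimality: by \eqref{eq:gap}, the loss $V^\Pi-V$ is exactly $D_c(\Pi)$. The $L^2$ distance between two quantile functions is the quadratic Wasserstein distance between their laws. So the loss is the squared Wasserstein distance from $\Pi_s$ to the optimal feedback at $(s,X_s^\Pi)$, weighted by $\sigma^2k_s$, integrated over time and averaged.

\begin{example}
Let $h(p)=p-p^2$. Then $g(p)=2p-1$, $\|h'\|_2^2=1/3$, and $\Pi^*_s$ is uniform. Suppose that the agent uses instead the Gaussian law $\Pi_s$ with the same mean and variance, which leaves the wealth process unchanged. The standard normal quantile function $\zeta$ satisfies $\langle\zeta,g\rangle=1/\sqrt\pi$. Therefore
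\[
V^\Pi-V=\Bigl\|\frac{\zeta}{\sqrt3}-g\Bigr\|_2^2\int_t^T\sigma^2k_sc_s^2\dd s
=\Bigl(1-\sqrt{\frac3\pi}\Bigr)\frac{\lambda^2}{6\rho^2\sigma^2}\bigl(e^{\rho^2(T-t)}-1\bigr).
\]
\end{example}

\begin{remark}\label{rem:infinite}
Suppose that $h$ is concave with $h(0)=h(1)=0$, but that $h$ is discontinuous or $h'\notin L^2(0,1)$. Then $V(t,x;w)=-\infty$ for $t<T$, so \eqref{eq:V} remains true with $\|h'\|_2=\infty$. To see this, put $h_n(p)=\min\{h(p),np,n(1-p)\}$. These functions are concave and Lipschitz, they vanish at $0$ and $1$, and they eventually equal $h$ on each compact subinterval of $(0,1)$. If $\|h_n'\|_2\le C$ along a subsequence, then $|h(p)-h(q)|\le C|p-q|^{1/2}$ by the Cauchy--Schwarz inequality, and $\|h'\|_2\le C$ by Fatou's lemma. This is a contradiction, so $\|h_n'\|_2\to\infty$. Since $\Phi_h\ge\Phi_{h_n}$, the claim follows from \eqref{eq:V} for $h_n$.
\end{remark}

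\section{THE LOGARITHMIC FORM OF CHOQUET REGULARIZERS}\label{sec:4}

Assume now that $0<\|h'\|_2<\infty$, with $h$ continuous as before. Define $\widehat V^\Pi$ and $\widehat V$ by replacing $\Phi_h$ with $\log\Phi_h$ in \eqref{eq:cost} and \eqref{eq:value}, where $\log0=-\infty$. Since $\log\Phi_h\le\Phi_h$, the cost is well defined in $(-\infty,\infty]$. Controls of infinite cost do not affect the minimization. A second choice of $c$ gives Theorem 4.1 of \citet{GHW23}, again with uniqueness.

\begin{theorem}\label{thm:log}
For all $(t,x)\in[0,T]\times\R$ and $w\in\R$,
\begin{equation}\label{eq:Vlog}
\begin{split}
\widehat V(t,x;w)={}&(x-w)^2e^{-\rho^2(T-t)}-\frac{\lambda\rho^2}4(T-t)^2\\
&-\frac\lambda2(T-t)\log\frac{\lambda\|h'\|_2^2}{2e\sigma^2}-(w-z)^2 .
\end{split}
\end{equation}
The unique optimal control is \eqref{eq:feedback} with
\[
c_s=\sqrt{\frac{\lambda}{2\sigma^2\|h'\|_2^2}}\;e^{\rho^2(T-s)/2}.
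\]
Its mean is $-\frac\rho\sigma(X_s-w)$ and its variance is $\frac\lambda{2\sigma^2}e^{\rho^2(T-s)}$. Its wealth $X$ is the unique strong solution of \eqref{eq:closed}, in which $\sigma^2c_s^2\|h'\|_2^2=\frac\lambda2e^{\rho^2(T-s)}$. For $\rho\ne0$, the Lagrange multiplier is \eqref{eq:w}.
\end{theorem}

\begin{proof}
Put $b_s=c_s\|h'\|_2^2$ and $R_s=\Phi_h(\Pi_s)/b_s$. Since $\sigma^2k_sc_sb_s=\lambda/2$, the last integrand in \eqref{eq:key} is $\lambda R_s-\lambda/2$. Subtracting $\lambda\log\Phi_h(\Pi_s)=\lambda\log R_s+\lambda\log b_s$ gives
\begin{align*}
\widehat V^\Pi(t,x;w)={}&k_t(x-w)^2-\frac\lambda2\int_t^T\log\frac{b_s^2}{e}\dd s-(w-z)^2\\
&+D_c(\Pi)+\lambda\,\E\int_t^T(R_s-1-\log R_s)\dd s .
\end{align*}
As $b_s^2=\lambda\|h'\|_2^2e^{\rho^2(T-s)}/(2\sigma^2)$, the first three terms form the right side of \eqref{eq:Vlog}. The last two are nonnegative. Both vanish at $\Pi^c$, because Lemma \ref{lem:linear} gives $\Phi_h(\Pi^c_s)=b_s$. The remaining assertions follow from Proposition \ref{prop:zero}.
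\end{proof}

\begin{remark}
With $c\equiv0$, Propositions \ref{prop:square} and \ref{prop:zero} solve the classical problem: the minimum of $\E(X_T^\Pi-w)^2$ is $k_t(x-w)^2$, attained by Dirac measures. By \eqref{eq:key}, the control $\Pi^c$ exceeds this minimum by $\sigma^2\|h'\|_2^2\int_t^Tk_sc_s^2\dd s$. At $t=0$, the two choices of $c$ above give
\[
\frac{\lambda^2\|h'\|_2^2}{4\rho^2\sigma^2}\bigl(e^{\rho^2T}-1\bigr)\qquad\text{and}\qquad\frac{\lambda T}2 .
\]
These are the costs of exploration in Proposition 4.6 of \citet{GHW23}.
\end{remark}

\section{CONCLUSION}\label{sec:5}

We have derived the solutions of the classical, the Choquet-regularized and the logarithmically regularized problems from the single identity \eqref{eq:key}. The three optimal controls differ only in the function $c$. The identity also explains the separation of exploitation from exploration observed by \citet{GHW23}: wealth enters the square along the constant function $1$, the regularizer enters along $g$, and these directions are orthogonal. Concavity of $h$ ensures that the zero of the square is a quantile function. Under constraints on the actions, the identity still holds, but this zero may be infeasible and a further argument is needed.

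\end{document}
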